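# Kernel Regression on a Budget: One Prediction Costs as Much as Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nyström methods attain the minimax risk of kernel regression from $n$ samples with about $n\,d_{\rm eff}$ kernel evaluations, where $d_{\rm eff}$ is the effective dimension. Whether accurate prediction requires this many evaluations has been an open question. The known lower bounds apply to algorithms that output a coefficient vector, and on their hard instances a prediction can be made with only $n$ evaluations.

We show that $n\,d_{\rm eff}/\log^3 n$ evaluations are necessary even to predict at a single random test point. The algorithm may see the test point in advance, query adaptively, and return any function of the labels and the exact kernel values. The bound holds for every Gaussian design with a regularly decaying spectrum. For these designs we determine the minimax risk as a function of the sample size and the evaluation budget, up to a factor $\log^3 n$ in the budget. For bounded kernels with no spectral assumption, risk $O(n^{-1/2})$ requires $n^{3/2}/\mathrm{polylog}(n)$ evaluations.

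**Keywords:** Kernel Regression, Query Complexity, Nyström Method, Minimax Lower Bounds

## 1 Introduction

Kernel methods access their inputs through inner products. Given examples $(x_1,y_1),\dots,(x_n,y_n)$ with inputs in a Hilbert space, kernel ridge regression forms all $n^2$ entries $K_{ij}=\langle x_i,x_j\rangle$. For large $n$ this is the first obstacle to using it.

The Nyström method reads only a few columns of $K$. Roughly $d_{\rm eff}$ columns preserve the statistical risk (Bach, 2013; El Alaoui and Mahoney, 2015; Rudi et al., 2015; Musco and Musco, 2017). Here $d_{\rm eff}=\sum_j\sigma_j/(\sigma_j+\lambda)$, where the $\sigma_j$ are the covariance eigenvalues and $\lambda$ is the optimal regularization parameter. With no assumption on the spectrum, the cost is about $n^{3/2}$ evaluations for risk $O(n^{-1/2})$ (Rudi et al., 2017).

El Alaoui and Mahoney (2015) asked whether the effective dimension is also a lower bound. Fernández et al. (2019) proved that it is for approximating the ridge coefficient vector, and left lower bounds for predictive performance open. The distinction matters. The hard matrices in this literature are block diagonal, so an algorithm that is given a test point can find its block with $n$ evaluations and average the labels in that block.

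We therefore ask: *how many kernel evaluations does one accurate prediction require, if the algorithm is otherwise unrestricted?* We answer this question for the minimax risk under random design.

### 1.1 Main Results and Contributions

Table 1 compares our lower bound with earlier ones.

*Table 1: Lower bounds on kernel evaluations for the squared loss.*

| Work | Output | Goal | Evaluations |
|---|---|---|---|
| Cesa-Bianchi et al. (2015) | coefficients | training objective within $\epsilon$ | $\lambda^{-2}\epsilon^{-2/3}$ |
| Fernández et al. (2019) | coefficients | relative coefficient error $\epsilon$ | $n\,d_{\rm eff}/\epsilon$ |
| This paper | one number | minimax prediction risk | $n\,d_{\rm eff}/\log^3 n$ |

Write $B$ for the evaluation budget. Our conclusions are the following.

- **One prediction.** Learning a signal spread over $d$ eigendirections costs risk of order $d/n$ for statistical reasons. The budget adds $d^2/(B\log^3 n)$, whatever the algorithm does (Theorem 1).
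- **Minimax rates.** For $\sigma_j=j^{-b}$ and source exponent $r\in(0,1]$, the minimax risk is of order
$$n^{-2rb/(2rb+1)}+B^{-rb/(rb+1)},$$
up to a factor $\log^3 n$ in $B$ (Theorems 2 and 3). Nyström least squares attains it while fitting the entire function.
- **Bounded kernels.** Without spectral assumptions, the risk is at least $n^{-1/2}+B^{-1/3}$, up to logarithmic factors (Theorem 4).

The lower bounds are the contribution. The upper bound is a standard calculation, included to show that they are nearly tight.

### 1.2 Prior Work

Cesa-Bianchi et al. (2015) introduced the budgeted model and proved lower bounds on the optimization error for several losses. Fernández et al. (2019) obtained bounds in terms of $d_{\rm eff}$. Backurs et al. (2017) proved conditional running-time lower bounds for high-precision solutions. None of these results bounds the cost of a single statistically accurate prediction.

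Gaussian Gram matrices also give lower bounds for matrix–vector queries (Braverman et al., 2020). There, conditioning on the answers leaves a smaller Wishart matrix. Conditioning on an adaptively chosen set of entries leaves no comparable structure, and this is our main difficulty.

Our proof borrows three devices. Shifting a configuration in two opposite directions, so that the first-order costs cancel, comes from Mermin–Wagner arguments (Pfister, 1981). Reducing a residual geometrically with fresh randomness resembles the golfing scheme of Gross (2011). Guédon and Vershynin (2016) used Grothendieck's inequality to test a sparse random matrix against all Gram matrices. What we add is a self-bounding argument that controls the second-order cost on an adaptively chosen query graph (Theorem 7).

### 1.3 Paper Organization

Section 2 sets up the model, and Section 3 states the results. Section 4 gives the construction and the intermediate theorems behind the lower bound. The appendices contain all proofs.

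## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $L=\log(2n+1)$. The Euclidean and spectral norms are both denoted by $\|\cdot\|$. The symbol $\lesssim$ hides constants that depend only on the constant $A$ below, and on $r$ where it appears.

**Data.** Let $\Sigma=\mathrm{diag}(\sigma_1,\sigma_2,\dots)$, with $\sigma_1\ge\sigma_2\ge\dots>0$ and $\sum_j\sigma_j<\infty$. The inputs are $x_i=\Sigma^{1/2}z_i\in\ell_2$ for $i=0,\dots,n$, where all coordinates of all $z_i$ are independent standard Gaussians. The test point is $x_0$. The labels are
$$y_i=f_\beta(x_i)+\varepsilon_i,\qquad f_\beta(x_i)=\langle\beta,z_i\rangle,\qquad i\in[n],$$
with independent standard Gaussian noise. The source classes are
$$\mathcal F_r=\Big\{\beta:\ \sum_j\beta_j^2/\sigma_j^{2r}\le1\Big\}.$$
The class $\mathcal F_{1/2}$ is the unit ball of the reproducing kernel Hilbert space.

**Assumption 1.** For some $A\ge2$:

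- (1.1) $\sigma_{2j}\ge\sigma_j/A$ for all $j$;
- (1.2) $j\sigma_j\le A\,i\sigma_i$ for all $i\le j$.

This holds for $\sigma_j\asymp j^{-b}$ with $b>1$, and for $\sigma_j\propto1/(j\log^2(j+1))$.

**Predictors.** An *$(n,B)$-predictor* knows $\Sigma$ and receives all the labels. It adaptively queries at most $B$ entries $K_{ij}=\langle x_i,x_j\rangle$ with $0\le i,j\le n$, and outputs a number $\hat y$. It may be randomized, and its computation is unrestricted. Its risk is $\mathbb E(\hat y-f_\beta(x_0))^2$.

We extend each predictor arbitrarily to all symmetric matrices, keeping its budget. The set of queried pairs is its *query graph*, which may have loops. We will use the following *replay property*. Fix the labels and the random seed. If $K'$ agrees with $K$ on the query graph of the run on $K$, then the two runs are identical.

**Two standard facts.**

- *Gaussian singular values* (Vershynin, 2012, Corollary 5.35). For $m\le D$, with probability at least $1-2\exp(-u^2/2)$, all singular values of a $D\times m$ standard Gaussian matrix lie within $\sqrt m+u$ of $\sqrt D$.
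- *Grothendieck's inequality* (Krivine, 1979). If $\sum_{ij}c_{ij}u_iv_j\le1$ for all $u_i,v_j\in[-1,1]$, then $|\sum_{ij}c_{ij}\langle a_i,b_j\rangle|\le2$ for all vectors $a_i,b_j$ of norm at most one.

## 3 Main Results

Section 3.1 states the basic lower bound. Sections 3.2 and 3.3 derive its minimax consequences.

### 3.1 The Cost of One Prediction

Let $I_d$ be the set of the $d$ odd integers between $2d$ and $4d$. Theorem 1 shows that when the signal lies on these coordinates, a small budget does not suffice even to find the sign of $f_\beta(x_0)$.

**Theorem 1 (One Prediction).** *Under Assumption 1 there is $c_1\in(0,1)$, depending only on $A$, with the following property. Let $n,B,d\ge1$ and*
$$0<\gamma^2\le c_1\min\Big\{1,\ \frac dn+\frac{d^2}{BL^3}\Big\}.$$
*Draw $\beta$ uniformly from the sphere of radius $\gamma$ in the coordinates $I_d$. Then every $(n,B)$-predictor satisfies*
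$$\mathbb P\big\{|f_\beta(x_0)|\ge\gamma/2\ \text{ and }\ \hat y\,f_\beta(x_0)\le0\big\}\ge\tfrac1{30}.$$
*In particular, its average risk is at least $\gamma^2/120$.*

**Remark 1.** Any function of $\|x_i\|$, $\|x_j\|$ and $\langle x_i,x_j\rangle$ can be computed with three queries. The theorem therefore also covers algorithms that access these data through pairwise distances, or through Gaussian, Laplace or polynomial kernels.

### 3.2 Minimax Rates

Normalize $\sigma_1=1$, and define
$$\Psi(n,B)=\min\Big\{1,\ \min_{d\ge1}\Big(\sigma_d^{2r}+\frac dn+\frac{d^2}B\Big)\Big\}.$$
The first two terms of the inner sum are the usual squared bias and variance. The third is the variance when only $B/d$ examples are used.

**Theorem 2 (Minimax Lower Bound).** *Under Assumption 1, for every $r>0$, each $(n,B)$-predictor has risk $\gtrsim\Psi(n,BL^3)$ at some $\beta\in\mathcal F_r$.*

**Theorem 3 (Nyström Upper Bound).** *Under Assumption 1, for every $r\in(0,1]$, some $(n,B)$-predictor has risk $\lesssim\Psi(n,B)$ at all $\beta\in\mathcal F_r$. It is a kernel expansion fitted without the test point.*

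For $\sigma_j=j^{-b}$, minimizing over $d$ gives
$$\Psi(n,B)\asymp n^{-2rb/(2rb+1)}+B^{-rb/(rb+1)}.$$
The first term is the classical rate (Caponnetto and De Vito, 2007), for which $d_{\rm eff}\asymp n^{1/(2rb+1)}$. To attain it, $B\gtrsim n\,d_{\rm eff}/L^3$ is necessary. For $r\le1$, $B\asymp n\,d_{\rm eff}$ is sufficient.

### 3.3 Bounded Kernels

Gaussian inputs are unbounded, but truncating them costs only logarithmic factors.

**Theorem 4 (Bounded Kernels).** *There is an absolute constant $c>0$ such that, for all $n,B\ge1$, some distribution on the unit ball of $\ell_2$ has the following property. In the model $y=\langle w,x\rangle+\varepsilon$ with $\varepsilon\sim\mathcal N(0,1)$, every $(n,B)$-predictor has risk at least*
$$cL^{-4}\big(n^{-1/2}+B^{-1/3}\big)$$
*at some $w$ with $\|w\|\le1$.*

Thus risk $O(n^{-1/2})$ requires $n^{3/2}/\mathrm{polylog}(n)$ evaluations. The exponent achieved by Rudi et al. (2015, 2017) cannot be improved in this model.

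## 4 Sketch of Proof

We compare two targets that have opposite signs at $x_0$. Given the labels, switching between them moves each training input slightly, and so changes the queried entries. We undo these changes by moving other coordinates of the inputs. If the moves barely change the Gaussian density, the predictor cannot tell the targets apart.

A point involved in $t$ queries can be corrected using about $tL$ coordinates. When $t$ is small, these can be coordinates with large eigenvalues, so a small move suffices. This is why the total cost is proportional to the number of queries.

Section 4.1 allocates the coordinates, and Section 4.2 constructs the moves for a fixed graph. Section 4.3 handles adaptivity. Section 4.4 states the resulting testing bound.

### 4.1 Levels and Blocks

Fix $n,B,d$. Set $M=\lceil C_0L\rceil$, where $C_0\ge192A^2$ is a large enough constant depending on $A$. The set of *levels* is
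$$\mathcal T=\big\{t\in\{2,4,8,\dots\}:\ t\le\min(d/M,\ 2B,\ 2n+2)\big\}.$$
It has at most $2L$ elements.

For a graph $G$ on $\{0,\dots,n\}$ with at most $B$ edges, let $\partial i$ be the set of neighbors of $i$. It includes $i$ if there is a loop. Define
$$C_t=\{i\in[n]:t/2\le|\partial i|<t\},\qquad V_t=\{i\in[n]:|\partial i|\ge t/2\},\qquad N_t=4B/t.$$
Then $C_t\subseteq V_t$, $|V_t|\le N_t$ and $N_t\ge2$.

Call $i\in[n]$ *heavy* if it has a neighbor but belongs to no $C_t$ with $t\in\mathcal T$. A heavy point has more than $d/(2M)$ neighbors, so there are at most $4BM/d$ heavy points.

For $t\in\mathcal T$ and $k\ge1$, choose a *block* $J_{t,k}$ of $D_k=kMt$ even integers in $(2^{k+2}Mt,\,2^{k+3}Mt]$. The blocks can be chosen disjoint. Indeed, those with $2^kt=u$ need at most $\sum_kkMu2^{-k}\le2Mu$ integers, and $(4Mu,8Mu]$ contains $2Mu$ even integers.

Put $s_k=\sigma_{2^{k+3}Mt}$. The eigenvalues in $J_{t,k}$ are at least $s_k$, and $s_{k+1}\ge s_k/A$. We suppress the dependence of $D_k$ and $s_k$ on $t$.

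On the even coordinates, write
$$z_i=(p_i+q_i)/\sqrt2$$
with independent standard Gaussian $p_i,q_i$. We will move only the $p_i$, in directions built from the $q_j$. At a fixed level, $p_i^k$, $q_i^k$ and $\Sigma_k$ denote restrictions to $J_{t,k}$. For a set $U$ of points, $p_U^k$ and $q_U^k$ are the matrices with the corresponding columns.

**Lemma 5 (Restricted Isometry).** *The following event $\mathcal E$ has probability at least $0.99$. For all $t\in\mathcal T$, $k\ge1$ and $U\subseteq\{0,\dots,n\}$ with $|U|\le t$, the matrix $X=[p^k_U,q^k_U]$ satisfies $\|X^\top X/D_k-I\|\le1/(8A)$.*

### 4.2 Editing Kernel Entries

Fix $G$ and a level $t$. A *request* is an array $R=(R_{ij})_{i\in C_t,\,j\in\partial i}$, with rows $R_i$ and norm $\|R\|_*=\max_i\|R_i\|$. It asks us to add $R_{ij}+R_{ji}$ to $K_{ij}$ for every edge $\{i,j\}$ of $G$. Missing entries count as zero.

To *execute $R$ from stage $m$*, set $R^m=R$. For $k\ge m$ and $i\in C_t$, define
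$$\xi_i^k=\frac{\sqrt2}{D_k}\Sigma_k^{-1}q^k_{\partial i}R^k_i,\qquad \Gamma^k_{ij}=(\xi_i^k)^\top\Sigma_k\xi_j^k,\qquad R^{k+1}=H_kR^k-\tfrac12\Gamma^k. \tag{1}$$
Here $\xi^k_j=0$ for $j\notin C_t$, and $H_k$ is the linear map
$$(H_kR)_i=\Big(I-\frac1{D_k}(p^k_{\partial i}+q^k_{\partial i})^\top q^k_{\partial i}\Big)R_i .$$
Then replace each $p_i^k$ by $p_i^k+\sqrt2\,\xi_i^k$.

The *cost* of the execution is the decrease in Gaussian log-density:
$$\ell_m(R)=\sum_{k\ge m}\Big(\Lambda_k(R^k)+\sum_{i\in C_t}\|\xi_i^k\|^2\Big),\qquad \Lambda_k(R)=\frac2{D_k}\sum_{i\in C_t}(p_i^k)^\top\Sigma_k^{-1}q^k_{\partial i}R_i .$$
Its linear part is
$$S_m(R)=\Lambda_m(R)+\Lambda_{m+1}(H_mR)+\Lambda_{m+2}(H_{m+1}H_mR)+\cdots.$$
We measure the linear parts on rank-one requests:
$$\kappa_t=\sup_{k\ge1}\ s_k\max\big\{S_k(uv^\top):u\in[-1,1]^{C_t},\ v\in[-1,1]^{V_t}\big\}.$$
Here $v$ is extended by zero, and $uv^\top$ is restricted to the index set of a request.

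**Theorem 6 (Editing).** *On $\mathcal E$, the following holds for every $G$, $t$ and $m$. First, $\kappa_t\le6N_t\sqrt t$. Second, suppose that*
$$\rho:=\|R\|_*/s_m\le D_m/(8A\sqrt t).$$
*Then executing $R$ from stage $m$ uses a square-summable shift, fulfills the request exactly, and satisfies*
$$|\ell_m(R)-S_m(R)|\le6(N_t+A\kappa_t)\,\rho^2/D_m .$$

### 4.3 Adaptive Queries

The worst-case bound on $\kappa_t$ is too large by a factor $\sqrt t$, which would cause a polynomial loss in Theorem 1. Theorem 7 removes this factor for any graph that is found by querying.

**Theorem 7 (Adaptive Graphs).** *Run a predictor on the sum of the Gram matrix of the even coordinates and another random symmetric matrix. Suppose that this other matrix, the labels and the seed are jointly independent of $(p,q)$. With probability at least $0.98$, the event $\mathcal E$ holds and the query graph satisfies $\kappa_t\le2N_t/A$ for all $t\in\mathcal T$.*

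The reason is that a large $\kappa_t$ would let a rank-one edit increase the density enormously. By the replay property, each fixed edit does so only with very small probability. The error term in this argument involves $\kappa_t$ itself, but with coefficient $1/2$, so it can be absorbed.

### 4.4 The Testing Bound

**Theorem 8 (Two Targets).** *There is $c_2\in(0,1/4]$, depending only on $A$, with the following property. Let $e,\beta_\perp,\zeta\in\mathbb R^{I_d}$ satisfy $\|e\|=1$, $\beta_\perp\perp e$ and $\|\zeta\|^2\le10d$. Let $\alpha\ge0$ satisfy*
$$\alpha^2\le c_2\min\Big\{1,\ \max\Big(\frac1n,\frac d{BL^3}\Big)\Big\}.$$
*Let $\mathbb P_\pm$ be the law of the data under $\beta=\beta_\perp\pm\alpha e$, conditioned on $z_{0,I_d}=\zeta$. Every $(n,B)$-predictor with output $\psi\in\{+,-\}$ satisfies*
$$\mathbb P_+(\psi=-)+\mathbb P_-(\psi=+)\ge\tfrac16 .$$

Theorem 1 follows by taking $e$ parallel to $z_{0,I_d}$.

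## 5 Conclusions

For Gaussian designs with regular spectra, one prediction at the minimax risk needs nearly as many kernel evaluations as fitting the whole function by the Nyström method. Knowing the test point, querying adaptively and using an arbitrary output rule together save at most a factor of order $\log^3 n$.

We do not know the right power of the logarithm, and our upper bound covers only $r\le1$. The lower bounds concern access through kernel evaluations. They do not apply to algorithms that read the coordinates of the inputs, such as random feature methods.

## Appendix A. Gaussian Tools: Proofs

### A.1 Proof of Lemma 5

Apply the singular value bound with $u=\sqrt{D_k}/(48A)$. For large $C_0$ we have $\sqrt{2t}\le u$. The singular values of $X/\sqrt{D_k}$ then lie within $1/(24A)$ of one, which gives the stated inequality.

There are at most $(n+2)^t\le\exp(tL)$ sets $U$. The total failure probability is at most
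$$\sum_{t\in\mathcal T}\sum_{k\ge1}2\exp\Big(tL-\frac{kMt}{4608A^2}\Big),$$
which is below $0.01$ for large $C_0$. ∎

### A.2 Change of Measure

We use a discrete form of the Cameron–Martin–Girsanov theorem.

**Lemma 9.** *Let $\omega_1,\omega_2,\dots$ be independent finite-dimensional standard Gaussian vectors, independent of a random element $W$. Let $v_k$ be a measurable function of $(W,\omega_1,\dots,\omega_{k-1})$. Put $\ell=\sum_k(\langle\omega_k,v_k\rangle+\|v_k\|^2/2)$. For every measurable $F\ge0$,*
$$\mathbb E\Big[\mathbf 1\Big\{\sum_k\|v_k\|^2<\infty\Big\}F(W,\omega+v)\exp(-\ell)\Big]\le\mathbb E\,F(W,\omega).$$

**Proof.** Suppose first that $\sum_k\|v_k\|^2\le C$ surely. The partial products of $\exp(-\ell)$ form a mean-one martingale with second moments at most $\exp(C)$. Hence $\exp(-\ell)$ is a probability density.

Under this density, $W$ keeps its law, and $\omega_k+v_k$ is standard Gaussian given $(W,\omega_1,\dots,\omega_{k-1})$. So the claim holds with equality.

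In general, set the shifts to zero from the first index at which the sum of their squared norms would exceed $C$. This gives the inequality restricted to $\{\sum_k\|v_k\|^2\le C\}$. Let $C\to\infty$. ∎

For a fixed graph, the shift $\xi^k$ in (1) depends only on the request, on $q$, and on the blocks of $p$ at earlier stages. Lemma 9 therefore applies to an execution. It also applies to simultaneous executions at all levels, with the blocks ordered by stage.

## Appendix B. Editing and Adaptivity: Proofs

### B.1 Proof of Theorem 6

On $\mathcal E$, for $i\in C_t$,
$$\|q^k_{\partial i}\|^2\le2D_k,\qquad\|p_i^k\|^2\le2D_k,\qquad\|H_kR\|_*\le\|R\|_*/(4A).$$
It follows that $|\Lambda_k(R)|\le4N_t\|R\|_*/s_k$ and $\|H_kR\|_*/s_{k+1}\le\|R\|_*/(4s_k)$. Summing a geometric series gives
$$|S_k(R)|\le6N_t\|R\|_*/s_k. \tag{2}$$
Since $\|uv^\top\|_*\le\sqrt t$, this proves $\kappa_t\le6N_t\sqrt t$.

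*Convergence.* Let $\rho_k=\|R^k\|_*/s_k$. By (1),
$$\|\xi_i^k\|^2\le4\rho_k^2/D_k,\qquad\|\Sigma_k^{1/2}\xi_i^k\|^2\le4s_k\rho_k^2/D_k. \tag{3}$$
Thus $\|\Gamma^k\|_*\le4\sqrt t\,s_k\rho_k^2/D_k$, and
$$\rho_{k+1}\le\frac{\rho_k}4+\frac{2A\sqrt t}{D_k}\rho_k^2 .$$
By the hypothesis on $\rho$ and induction, $\rho_{k+1}\le\rho_k/2$. The shift is therefore square-summable, and $\sum_{k\ge m}\rho_k^2\le4\rho^2/3$.

*Exactness.* Stage $k$ moves $z_i^k=(p_i^k+q_i^k)/\sqrt2$ by $\xi_i^k$. By (1),
$$(\xi_i^k)^\top\Sigma_kz_j^k+\tfrac12\Gamma^k_{ij}=R^k_{ij}-R^{k+1}_{ij}.$$
The change in $K_{ij}$ at this stage is the left side plus the same expression with $i$ and $j$ exchanged. This includes the case $i=j$. The blocks are disjoint, so the changes add. They telescope to $R_{ij}+R_{ji}$.

*Cost.* By linearity,
$$S_k(R^k)=\Lambda_k(R^k)+S_{k+1}(R^{k+1})+\tfrac12S_{k+1}(\Gamma^k).$$
By (2), $S_k(R^k)\to0$. Summing over $k\ge m$ gives
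$$\ell_m(R)-S_m(R)=\sum_{k\ge m}\Big(\sum_{i\in C_t}\|\xi_i^k\|^2-\tfrac12S_{k+1}(\Gamma^k)\Big).$$
The entries of $\Gamma^k$ are inner products of the vectors $\Sigma_k^{1/2}\xi_i^k$, which vanish outside $C_t$. Grothendieck's inequality and (3) give
$$|S_{k+1}(\Gamma^k)|\le2\cdot\frac{\kappa_t}{s_{k+1}}\cdot\frac{4s_k\rho_k^2}{D_k}\le\frac{8A\kappa_t\rho_k^2}{D_k}.$$
Hence $|\ell_m(R)-S_m(R)|\le4(N_t+A\kappa_t)\sum_{k\ge m}\rho_k^2/D_m$, which proves the claim. ∎

### B.2 Proof of Theorem 7

Let $K$ be the matrix on which the predictor is run. Let $G(K')$ be its query graph on any matrix $K'$, with the same labels and seed.

Fix $t$, $m$, and vectors $u,v\in\{-1,0,1\}^n$ with at most $N_t$ nonzero entries each. Extend them by $u_0=v_0=0$. Put
$$\theta=\frac{D_m}{12At}=\frac{mM}{12A},\qquad R=-\theta s_m\,uv^\top,\qquad\Delta=-\theta s_m(uv^\top+vu^\top).$$

Consider a fixed graph $G$ whose set $C_t$ contains the support of $u$. The request $R$ has $\rho\le\theta\sqrt t$, so Theorem 6 applies on $\mathcal E$. The edited matrix $K'$ satisfies $K'-\Delta=K$ on $G$. If $G(K)=G$, the replay property gives $G(K'-\Delta)=G$. By Lemma 9,
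$$\mathbb E\big[\mathbf 1_{\mathcal E}\,\mathbf 1\{G(K)=G\}\exp(-\ell_m(R))\big]\le\mathbb P\{G(K-\Delta)=G\}.$$

The matrix $\Delta$ does not depend on $G$, so the right sides sum to at most one over $G$. With all quantities now evaluated at the realized graph,
$$\mathbb E\big[\mathbf 1_{\mathcal E}\,\mathbf 1\{\operatorname{supp}u\subseteq C_t\}\exp(-\ell_m(R))\big]\le1 .$$

There are at most $\exp(2N_tL)$ pairs $(u,v)$. Apply Markov's inequality at the threshold $\exp(8mN_tL)$, and take a union bound. The exceptional probability is at most
$$\sum_{t\in\mathcal T}\sum_{m\ge1}\exp(2N_tL-8mN_tL)\le2L\sum_{m\ge1}\exp(-12mL)\le0.01.$$
On the remainder of $\mathcal E$, we have $-\ell_m(R)\le8mN_tL$ for all $t,m,u,v$ with $\operatorname{supp}u\subseteq C_t$. Theorem 6 then gives
$$\theta s_mS_m(uv^\top)\le8mN_tL+6(N_t+A\kappa_t)\frac{\theta^2t}{D_m}.$$
Divide by $\theta$ and use $M\ge192A^2L$:
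$$s_mS_m(uv^\top)\le\frac{96AN_tL}M+\frac{N_t}{2A}+\frac{\kappa_t}2\le\frac{N_t}A+\frac{\kappa_t}2 .$$

The maximum in the definition of $\kappa_t$ is attained at sign vectors on $C_t$ and $V_t$, and these are among the pairs considered. So $\kappa_t\le N_t/A+\kappa_t/2$. Since $\kappa_t$ is finite by Theorem 6, we obtain $\kappa_t\le2N_t/A$. ∎

## Appendix C. The Lower Bound: Proofs

### C.1 Proof of Theorem 8

The Kullback–Leibler divergence between the full-data laws is $2n\alpha^2$. If $\alpha^2\le c_2/n$, Pinsker's inequality proves the claim. We may therefore assume that
$$\alpha^2\le c_2\min\{1,\ d/(BL^3)\}.$$
Write $I=I_d$, and let $\tau\in\{+1,-1\}$ index the two hypotheses.

*Step 1: a common probability space.* For $i\in[n]$, write $z_{i,I}=w_i+g_ie$ with $w_i\perp e$. Put
$$\eta_i=y_i-\langle\beta_\perp,w_i\rangle=\tau\alpha g_i+\varepsilon_i .$$
The law of $(w_i,\eta_i)$ does not depend on $\tau$. By Gaussian conditioning, we can generate the data as
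$$z_{i,I}=\tilde z_i+\tau a\eta_ie,\qquad\tilde z_i=w_i+\frac{h_i}{\sqrt{1+\alpha^2}}\,e,\qquad a=\frac\alpha{1+\alpha^2},$$
where the $h_i$ are fresh standard Gaussians. The labels are then the same under both hypotheses.

Let $K^\tau$ be the resulting kernel matrix. Let $K^0$ be the matrix obtained by using $\tilde z_i$ in place of $z_{i,I}$. Define
$$\tilde z_0=\zeta,\qquad\chi_j=e^\top\Sigma_I\tilde z_j,\qquad\mu=e^\top\Sigma_Ie\le\sigma_d .$$
Then $\chi_0^2\le10d\sigma_d^2$. For $i\ge1$, the variables $\eta_i$ and $\chi_i$ are centered Gaussians with variances at most $2$ and $\sigma_d^2$. So for an absolute constant $C$, with probability at least $0.99$,
$$\max_{i\in[n]}\eta_i^2\le CL,\qquad\max_{i\in[n]}\chi_i^2\le CL\sigma_d^2. \tag{4}$$

Run the predictor on $K^0$, and call its output $\psi^0$. Let $\mathcal G$ be the event that (4) and the conclusion of Theorem 7 both hold for this run. Then $\mathbb P(\mathcal G)\ge0.97$.

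*Step 2: the shifts.* Fix a graph $G$ and a sign $\tau$. We shift $(h,p)$ so that $K^\tau$ after the shift agrees on $G$ with $K^0$ before it.

For each heavy point $i$, add $-\tau a\eta_i\sqrt{1+\alpha^2}$ to $h_i$. This returns $z_{i,I}$ to the original $\tilde z_i$.

At each level $t$, execute from stage 1 the request
$$R^\tau_{ij}=-\tau a\eta_i\chi_j-a^2\mu\,\eta_i\eta_j\pi_j,\qquad i\in C_t,\ j\in\partial i.$$
Here $\pi_j=1/2$ if $j\in C_t$, and $\pi_j=1$ if $j\in C_{t'}$ for a level $t'>t$. Otherwise $\pi_j=0$. In particular, $\pi$ is supported on $V_t$.

After the heavy points are shifted, the discrepancy from $K^0$ on an edge $\{i,j\}$ is:

- $\tau a(\eta_i\chi_j+\eta_j\chi_i)+a^2\mu\eta_i\eta_j$, if both endpoints belong to levels;
- $\tau a\eta_i\chi_j$, if only $i$ belongs to a level;
- zero, if neither does.

In each case, including loops, the requests cancel the discrepancy exactly.

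*Step 3: the requests are admissible.* For $t\in\mathcal T$, we have $tL\le D_1\le d$. Assumption 1 gives
$$s_1=\sigma_{16D_1}\ge\frac{\sigma_{D_1}}{A^4}\ge\frac{d\sigma_d}{A^5D_1}. \tag{5}$$
On (4),
$$\|R^\tau\|_*\lesssim\alpha\sqrt L\,\sigma_d\sqrt{d+tL}+\alpha^2\sigma_dL\sqrt t\lesssim\alpha\sigma_d\sqrt{dL}.$$
Therefore $\rho:=\max_\tau\|R^\tau\|_*/s_1\lesssim\alpha D_1\sqrt{L/d}$. For small $c_2$ this is at most $D_1/(8A\sqrt t)$. So Theorem 6 applies on $\mathcal G$.

*Step 4: the two costs nearly cancel.* Let $\ell^\tau$ be the total decrease in log-density, evaluated at the query graph of the run on $K^0$. We bound $\ell^++\ell^-$ on $\mathcal G$.

For a heavy point, the terms linear in $h_i$ cancel, leaving $a^2(1+\alpha^2)\eta_i^2\lesssim\alpha^2L$. There are at most $4BM/d$ heavy points, so together they contribute $\lesssim\alpha^2BL^2/d$.

By Theorems 6 and 7, level $t$ contributes at most
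$$S_1(R^++R^-)+36N_t\rho^2/D_1 .$$
The second term is $\lesssim(B/t)\,\alpha^2D_1L/d\lesssim\alpha^2BL^2/d$.

For the first term, $R^++R^-$ has entries $-2a^2\mu\,\eta_i(\eta_j\pi_j)$. It is a rank-one request whose second factor is supported on $V_t$. By (4), (5) and Theorem 7,
$$S_1(R^++R^-)\lesssim\alpha^2\sigma_dL\,\frac{\kappa_t}{s_1}\lesssim\alpha^2L\cdot\frac Bt\cdot\frac{D_1}d\lesssim\frac{\alpha^2BL^2}d .$$

There are at most $2L$ levels. Hence $\ell^++\ell^-\lesssim\alpha^2BL^3/d$. For small $c_2$, this gives $\ell^++\ell^-\le1$ on $\mathcal G$.

*Step 5: conclusion.* Apply Lemma 9 for each fixed $G$, with $h$ ordered before the blocks of $p$. On $\mathcal G\cap\{G(K^0)=G\}$, the replay property shows that the run on the shifted $K^\tau$ has graph $G$ and output $\psi^0$. Summing over $G$ gives, for each output $o$,
$$\mathbb E\big[\mathbf 1_{\mathcal G}\,\mathbf 1\{\psi^0=o\}\exp(-\ell^\tau)\big]\le\mathbb P_\tau(\psi=o).$$
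Split according to $\psi^0$ and apply the Cauchy–Schwarz inequality:
$$0.97\exp(-\tfrac12)\le\mathbb E\Big[\mathbf 1_{\mathcal G}\exp\Big(-\frac{\ell^++\ell^-}2\Big)\Big]\le\sqrt{\mathbb P_+(\psi=-)}+\sqrt{\mathbb P_-(\psi=+)} .$$
The two error probabilities therefore sum to at least $0.97^2\exp(-1)/2>1/6$. ∎

### C.2 Proof of Theorem 1

Take $c_1=c_2/20$. Put $\zeta=z_{0,I_d}$ and $e=\zeta/\|\zeta\|$. Write $\beta=\beta_\perp+\tau\alpha e$ with $\beta_\perp\perp e$ and $\alpha\ge0$. By reflection symmetry, $\tau$ is a uniform sign independent of $(\zeta,\beta_\perp,\alpha)$. Also $f_\beta(x_0)=\tau\alpha\|\zeta\|$.

We have $f_\beta(x_0)\sim\mathcal N(0,\gamma^2)$, so $|f_\beta(x_0)|\ge\gamma/2$ with probability at least $0.6$. Moreover, $\mathbb E\alpha^2=\gamma^2/d$ and $\mathbb E\|\zeta\|^2=d$. By Markov's inequality, the event
$$\alpha\|\zeta\|\ge\gamma/2,\qquad\alpha^2\le10\gamma^2/d,\qquad\|\zeta\|^2\le10d$$
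has probability at least $0.4$.

Condition on any $(\zeta,\beta_\perp,\alpha)$ in this event. Theorem 8 applies to the test that outputs $+$ exactly when $\hat y>0$. This test errs with probability at least $1/12$, and an error implies $\hat yf_\beta(x_0)\le0$. Finally, $0.4/12=1/30$. ∎

## Appendix D. Minimax Rates: Proofs

### D.1 Proof of Theorem 2

Let $d$ be the smallest positive integer with $d/n+d^2/(BL^3)\ge\sigma_d^{2r}$. Set $\gamma^2=c_1\sigma_{4d}^{2r}$. Theorem 1 applies, and its prior is supported in $\mathcal F_r$. So the risk at some $\beta\in\mathcal F_r$ is $\gtrsim\sigma_{4d}^{2r}$.

If $d=1$, this is $\gtrsim1$. If $d>1$, the minimality of $d$ and Assumption 1.1 give
$$\Psi(n,BL^3)\le2\sigma_{d-1}^{2r}\lesssim\sigma_{4d}^{2r}.\qquad∎$$

### D.2 Proof of Theorem 3

The zero predictor has risk $\|\beta\|^2\le1$. It thus suffices to consider $d$ with $d/n+d^2/B\le1/100$.

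Use $m=2d+1$ training inputs as landmarks, and represent each other point by its $m$ kernel values against them. Fit least squares on
$$N=\min\{n-m,\ \lfloor B/m\rfloor-1\}\ \ge\ \min\{n/2,\ B/(6d)\}\ \ge\ 2(m+1)$$
other examples. Including the test point, this takes $m(N+1)\le B$ evaluations.

Let $Z$ have the landmarks' vectors $z_i$ as its columns, and let $\delta=\min_w\|\beta-\Sigma Zw\|\le1$. Given $Z$, the features and the label are jointly Gaussian. The formula for the mean of an inverse Wishart matrix gives the conditional risk
$$\delta^2+(1+\delta^2)\frac m{N-m-1}\ \le\ \delta^2+72\Big(\frac dn+\frac{d^2}B\Big).$$

We bound $\delta$ by the range-finder argument of Halko et al. (2011). Use the subscripts $\le$ and $>$ for the first $d$ coordinates and the rest. The choice $w=Z_\le^\dagger\Sigma_\le^{-1}\beta_\le$ matches the first $d$ coordinates exactly. Since $\mathbb E(Z_\le Z_\le^\top)^{-1}=I/d$ and $Z_>$ is independent of $w$,
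$$\mathbb E\delta^2\le\|\beta_>\|^2+\frac{\operatorname{tr}\Sigma_>^2}d\,\|\Sigma_\le^{-1}\beta_\le\|^2 .$$

Assumption 1.2 gives $\operatorname{tr}\Sigma_>^2\le A^2d\sigma_d^2$. For $\beta\in\mathcal F_r$ with $r\le1$, we have $\|\beta_>\|^2\le\sigma_d^{2r}$ and $\|\Sigma_\le^{-1}\beta_\le\|^2\le\sigma_d^{2r-2}$. Hence $\mathbb E\delta^2\le(1+A^2)\sigma_d^{2r}$. Minimizing over $d$ completes the proof. ∎

### D.3 Proof of Theorem 4

Take $\sigma_j=c_0/(L\,j\log^2(j+1))$, which satisfies Assumption 1 with $A=8$. By Jensen's inequality,
$$\mathbb E\exp\big(\|x_i\|^2/(4\operatorname{tr}\Sigma)\big)\le\sqrt2 .$$
For a small absolute constant $c_0$, it follows that $\mathbb P\{\|x_i\|>1\}\le0.01/(n+1)$. Condition each input on lying in the unit ball. This changes the joint law of the data by at most $0.01$ in total variation.

Set
$$d=\big\lceil\min\{n^{1/2},(BL^3)^{1/3}\}\big\rceil,\qquad\gamma^2=c_1\sigma_{4d}.$$
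Then $\sigma_{4d}\le1/d\le d/n+d^2/(BL^3)$, so Theorem 1 applies. Its targets have the form $\langle w,\cdot\rangle$ with $\|w\|^2\le\gamma^2/\sigma_{4d}\le1$.

Under the conditioned design, the event in Theorem 1 has probability at least $1/30-1/100>1/50$. The average risk is therefore at least
$$\frac{\gamma^2}{200}\gtrsim\frac1{dL^3}\gtrsim L^{-4}\big(n^{-1/2}+B^{-1/3}\big).\qquad∎$$
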